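\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\prob}{\textsc{MinExposed}}
\newcommand{\Round}{\textsc{DepRound}}
\newcommand{\Greedy}{\textsc{DegGreedy}}
\newcommand{\E}{\mathbb{E}}

\title{A Counting Proof of the $D$-Approximation\\ for Contact Tracing and Isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contact tracers can ask only a limited number of people to quarantine. In the \prob{} problem, they choose these people among the contacts of an infected set, so as to minimize the expected number of infections at distance two. Li et al.\ (2021) proved that \prob{} has a $D$-approximation, where $D$ is the largest number of neighbors that a node at distance two has at distance one. Both of their proofs rely on a mixed integer linear program. We prove the theorem without any such program, by counting transmissions: each infected node at distance two receives between $1$ and $D$ of them, and the greedy algorithm of Li et al.\ minimizes their expected number. The proof allows arbitrary correlations between edges and separate budgets for disjoint demographic groups. When all transmission and compliance events are independent, it also gives the greedy algorithm the factor $1+\lambda$, where $\lambda$ is the largest expected number of transmissions into a node at distance two without quarantine. We include a condensed, self-contained version of the original analysis of the LP-rounding algorithm, whose guarantee holds in expectation.
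\end{abstract}

\section{Introduction}

Isolating the contacts of infected people slows an epidemic, but each isolation has a social and economic cost. \citet{li} model this trade-off as a Markov Decision Process, in which each step is an optimization problem called \prob{}. The policymaker asks at most $B$ nodes in the first neighborhood $V_1$ of the infected set to quarantine, and wants few infections in the second neighborhood $V_2$.

The problem is NP-hard. The main theorem of \citet{li} is that it can be approximated within a factor $D$, the largest number of neighbors in $V_1$ of a node in $V_2$, even when transmissions are correlated. They prove this twice: for a randomized LP-based algorithm, \Round{} (their Theorem~2), and for a deterministic one, \Greedy{} (their Theorem~3). Both proofs formulate a mixed integer linear program (MILP), use its optimum as a lower bound on the true optimum, and charge the algorithm's cost to the program's variables. Yet \Greedy{} only sorts a list of weights. This suggests that the theorem should have a proof in which no program appears.

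\textbf{Our contributions.}
We give such a proof, by comparing transmissions with infections in each outcome of the epidemic, before taking any expectation.

\begin{itemize}
\item We prove the main theorem in its deterministic form, the guarantee for \Greedy{}, under the original assumptions (see Section~\ref{sec:greedy}). The proof uses one counting observation and linearity of expectation. The MILP, the argument that it is a lower bound, and the passage through its optimal solution are all removed.
\item We also prove the guarantee for \Round{}, in expectation, including the two properties of the rounding that it needs (see Section~\ref{sec:round}). This algorithm is defined by a linear program, which therefore cannot be removed. Here we only condense the original argument, and claim no new idea.
\item Both proofs extend to separate budgets for disjoint demographic groups (see Section~\ref{sec:fair}).
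\item When all transmission and compliance events are independent, the counting proof improves the factor of \Greedy{} to $\min\{D,1+\lambda\}$, where $\lambda$ is the largest expected number of transmissions into a node of $V_2$ without quarantine. This bound is false with the MILP optimum in place of the true optimum, and it is false for \Round{} (see Section~\ref{sec:indep}).
\end{itemize}

\section{Related Work}

The problem, the two algorithms, their fair variants and the factor $D$ are due to \citet{li}, and we know of no other proof of their theorem. They also observed that \Greedy{} minimizes the union bound on the objective, which is the function $T$ below. What we change is the comparison of this bound with the optimum.

The counting idea is known in a deterministic special case. Suppose that all probabilities are $1$ and that each node of $V_2$ has exactly two neighbors in $V_1$. Then $V_2$ can be read as the edge set of a multigraph on $V_1$, and the objective counts the edges touched by the nodes that are not quarantined. (These are the instances in the reduction from Clique by which \citet{li} prove NP-hardness.) This is the Minimum $k$-Vertex Cover problem. Choosing the $k$ vertices of least degree is a known $2$-approximation for it \citep[see][Section~1]{manurangsi}, since a sum of degrees counts each touched edge once or twice. \citet{gk} show that the factor $2$ is best possible under the Small Set Expansion Conjecture. Our proof applies the same double count to the random set of edges that carry the disease. This handles noncompliance and correlations with no further work.

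More generally, minimizing a linear upper bound is a standard method in constrained submodular minimization; see \citet{ijb} for guarantees in terms of curvature. The rounding used by \Round{} is due to \citet{srinivasan}, and is known in statistics as pivotal sampling \citep{dt}. Our proofs do not invoke any result from these papers.

\section{Preliminaries}

Let $G=(V,E)$ be a contact graph and $I\subseteq V$ the infected set. Let $V_1$ and $V_2$ be the sets of nodes at distance one and two from $I$, and let $E'$ be the set of edges $(u,v)$ with $u\in V_1$ and $v\in V_2$. We assume $V_2\neq\emptyset$ and let $D$ be the largest number of edges of $E'$ at a node of $V_2$.

A node $u\in V_1$ becomes infected with probability $p_u$. If asked to quarantine, it complies with probability $c_u$. If it is infected and not isolating, it transmits to a neighbor $v\in V_2$ with probability $q_{uv}$. Call the edge $(u,v)$ \emph{active} when this transmission takes place. Thus, when the set $Q\subseteq V_1$ is asked to quarantine,
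\begin{equation}\label{eq:model}
\Pr[(u,v)\text{ is active}]=p_u\,q_{uv}\,\bigl(1-c_u\mathbf{1}[u\in Q]\bigr)\qquad\text{for }(u,v)\in E'.
\end{equation}
A node of $V_2$ becomes infected exactly when at least one of its edges in $E'$ is active. The probabilities \eqref{eq:model} are those used by \citet{li}. Outside Section~\ref{sec:indep}, we assume nothing else about the joint distribution of the active edges.

\textbf{The \prob{} Problem:} Let $F(Q)$ be the expected number of infected nodes in $V_2$ when $Q$ is asked to quarantine. Given an integer budget $0\le B\le |V_1|$, minimize $F(Q)$ over the sets $Q\subseteq V_1$ with $|Q|\le B$. We call these sets \emph{feasible}, and write $Q^*$ for an optimal one.

\section{Approximation Algorithms for \prob{}}

\subsection{\Greedy{}}\label{sec:greedy}

The greedy algorithm ranks each contact by the expected number of transmissions prevented by asking that contact to quarantine.

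\begin{algorithm}[H]
\caption{\Greedy{} \citep{li}}
\begin{algorithmic}[1]
\STATE For each $u\in V_1$, compute $w_u=c_u\,p_u\sum_{v:(u,v)\in E'}q_{uv}$
\STATE Return any set $Q$ of $B$ nodes of largest weight
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
\Greedy{} is a $D$-approximation for \prob{}: its output $Q$ satisfies $F(Q)\le D\cdot F(Q^*)$.
\end{theorem}

\begin{proof}
Let $T(S)$ be the expected number of active edges when $S\subseteq V_1$ is asked to quarantine. In every outcome, an infected node of $V_2$ has between $1$ and $D$ active edges, and an uninfected one has none. Hence
\begin{equation}\label{eq:count}
F(S)\le T(S)\le D\cdot F(S).
\end{equation}
Summing \eqref{eq:model} over $E'$ gives $T(S)=T(\emptyset)-\sum_{u\in S}w_u$. The weights are nonnegative, so $Q$ minimizes $T$ among feasible sets. Therefore
\[
F(Q)\le T(Q)\le T(Q^*)\le D\cdot F(Q^*).\qedhere
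\]
\end{proof}

This completes the proof of the main theorem. The rest of the paper treats the second algorithm and two extensions.

\subsection{\Round{}}\label{sec:round}

The second algorithm uses the following linear program (LP):
\begin{align*}
\min\ &\textstyle\sum_{v\in V_2}z_v\quad\text{s.t.}\\
&\textstyle\sum_{u\in V_1}x_u\le B,\\
&z_v\ge p_u\,q_{uv}\,(1-c_ux_u)\qquad\text{for }(u,v)\in E',\\
&x\in[0,1]^{V_1},\quad z\in[0,1]^{V_2}.
\end{align*}
Requiring $x$ to be integral gives the MILP of \citet{li}, apart from their redundant variables $y_u=1-x_u$.

\begin{algorithm}[H]
\caption{\Round{} \citep{li}, with the rounding of \citet{srinivasan} written out}
\begin{algorithmic}[1]
\STATE Find an optimal solution $(x,z)$ of the LP, and set $X\leftarrow x$
\STATE While $X$ has two fractional coordinates, consider the maximal segment in $[0,1]^2$ on which their sum is unchanged, and move them to one of its two ends, with the probabilities that preserve their expectations
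\STATE If one fractional coordinate $X_u$ remains, set it to $1$ with probability $X_u$ and to $0$ otherwise
\STATE Return $Q=\{u\in V_1:X_u=1\}$
\end{algorithmic}
\end{algorithm}

The pairs in line 2 may be chosen in any order. Each move makes another coordinate integral, so the loop ends. Every move preserves expectations, and only line 3 can change the sum of the coordinates. This gives:
\begin{description}
\item[(P1)] $\Pr[u\in Q]=x_u$ for every $u\in V_1$;
\item[(P2)] $|Q|\le\lceil\sum_u x_u\rceil\le B$ always.
\end{description}

\begin{theorem}\label{thm:round}
The output $Q$ of \Round{} is always feasible, and $\E[F(Q)]\le D\cdot F(Q^*)$, where the expectation is over the rounding.
\end{theorem}

\begin{proof}
Feasibility is (P2). By \eqref{eq:model} and (P1), each edge $(u,v)\in E'$ is active with overall probability $p_uq_{uv}(1-c_ux_u)\le z_v$. Hence, by \eqref{eq:count},
\[
\E[F(Q)]\le\E[T(Q)]\le D\textstyle\sum_{v\in V_2}z_v\le D\cdot F(Q^*).
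\]
For the last inequality, note that an active edge infects its endpoint. So the indicator vector of $Q^*$, together with the infection probabilities under $Q^*$, is a feasible LP solution of value $F(Q^*)$.
\end{proof}

The original analysis also bounds the cost of \Greedy{} by $D$ times the MILP optimum. This can be recovered too: since \Greedy{} minimizes $T$, its cost is at most the term $\E[T(Q)]$ above, and so at most $D$ times the LP optimum.

\section{Extension to Fairness Constraints}\label{sec:fair}

Suppose that $V_1$ is partitioned into demographic groups $\mathcal{R}_\ell$, with nonnegative integer budgets $B_\ell$ that sum to $B$. Call $Q$ \emph{fair} if $|Q\cap\mathcal{R}_\ell|\le B_\ell$ for all $\ell$. Fair \Greedy{} takes the $\min\{B_\ell,|\mathcal{R}_\ell|\}$ nodes of largest weight in each group. Fair \Round{} adds the constraints $\sum_{u\in\mathcal{R}_\ell}x_u\le B_\ell$ to the LP and rounds each group separately. The next statement is Theorem~4 of \citet{li}.

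\begin{theorem}
For disjoint groups, both fair algorithms always return a fair set. Its cost is at most $D$ times that of the best fair set, in expectation in the case of Fair \Round{}.
\end{theorem}

\begin{proof}
Let $Q^*$ now be the best fair set. Fair \Greedy{} maximizes $\sum_{u\in Q}w_u$, and so minimizes $T$, among fair sets. Thus the last line of the proof of Theorem~\ref{thm:greedy} still holds. For Fair \Round{}, applying (P2) to each group gives fairness. Property (P1) is unchanged, and the indicator vector of $Q^*$ satisfies the added constraints, so the proof of Theorem~\ref{thm:round} applies.
\end{proof}

\citet{li} also prove tail bounds on the violation of other kinds of fairness constraints. Those are separate results, which we do not revisit.

\section{Extension to Independent Transmissions}\label{sec:indep}

The factor $D$ enters Theorem~\ref{thm:greedy} only as a bound on the number of transmissions per infection. Under independence, this number can be much smaller on average. Let
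\[
\lambda=\max_{v\in V_2}\ \textstyle\sum_{u:(u,v)\in E'}p_u\,q_{uv}.
\]

\begin{theorem}\label{thm:indep}
If the transmission events on all edges and the compliance events of all nodes are mutually independent, then \Greedy{} is a $\min\{D,1+\lambda\}$-approximation for \prob{}.
\end{theorem}

\begin{proof}
Ask $Q^*$ to quarantine, fix $v\in V_2$, and let $\mu\le\lambda$ be the expected number of active edges at $v$. Whether $(u,v)$ is active depends only on the edges from $I$ to $u$, the compliance of $u$, and the edge $(u,v)$ itself. So the edges at $v$ are active independently. Using the standard bound $1+t\le e^t$ twice,
\[
\Pr[v\text{ is infected}]\ge 1-e^{-\mu}\ge\frac{\mu}{1+\mu}\ge\frac{\mu}{1+\lambda}.
\]
Summing over $v$ gives $T(Q^*)\le(1+\lambda)F(Q^*)$, which can replace the last inequality in the proof of Theorem~\ref{thm:greedy}.
\end{proof}

Two examples show that this improvement depends on leaving the MILP behind. Both have independent events, $p_u=c_u=1$, and $q_{uv}=q>0$ on $E'$, so that $\lambda=Dq$.

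\textbf{The MILP bound is too weak:} Let $V_2$ be a single node with $D$ neighbors, and let $B=0$. The MILP optimum is $q$, while the only feasible set costs $1-(1-q)^D$. As $q\to0$, the ratio of these values tends to $D$, whereas $1+\lambda$ tends to $1$.

\textbf{\Round{} does not improve:} Let $D\ge2$, and let $V_1$ consist of $D-1$ hubs and $n$ leaves. Let $V_2$ have $n$ nodes, each adjacent to all the hubs and to a leaf of its own. Put $m=|V_1|=n+D-1$ and $B=m-1$. Leaving out only a leaf costs $q$ and leaving out only a hub costs $nq$, so $F(Q^*)=q$.

For an LP solution of value $Z$, write $y_u=1-x_u$. The constraints give $qy_u\le Z/n$ for each hub, and $q\sum_{u\text{ leaf}}y_u\le Z$. Hence
\[
q\le q\textstyle\sum_{u\in V_1}y_u\le Zm/n.
\]
The choice $y_u=1/m$, $z_v=q/m$ attains $Z=qn/m$, so all these inequalities are tight at every optimum. In particular, $\sum_u y_u=1$ and each hub has $y_u=1/m$. By (P1) and (P2), \Round{} leaves out exactly one node, which is a hub with probability $(D-1)/m$. Its expected cost is therefore $Dqn/m$, which tends to $D\cdot F(Q^*)$ as $n\to\infty$, however small $q$ is. Moreover, its cost is $n\cdot F(Q^*)$ with positive probability, so the expectation in Theorem~\ref{thm:round} cannot be dropped.

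\section{Conclusions}

The $D$-approximation for \prob{} follows from two facts: the expected number of transmissions is minimized by sorting, and each infection in $V_2$ accounts for between $1$ and $D$ transmissions. A mathematical program is needed only for \Round{}, which is defined by one. Under independence, the same proof shows that \Greedy{} is nearly optimal when $\lambda$ is small, whatever the degrees. All of these guarantees concern a single timestep. It would be interesting to know whether counting transmissions can also give guarantees over several steps of the Markov Decision Process.

\end{document}
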